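# Compressive Source Separation: Sharp Isometry Conditions for $\ell_1$ Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sources of a multichannel signal can be recovered from compressed measurements by $\ell_1$ minimization when the mixing matrix is known. Golbabaee, Arberet and Vandergheynst proved this for $k$-sparse sources under a dictionary restricted isometry property with constant below $1/3$ and order $(1+2\xi^2)k$, where $\xi$ is the condition number of the mixture.

In this paper we determine the order that is actually needed. For every $\xi$ and every isometry constant $\delta$ we find it within an additive $k$. We find it exactly when $\xi\ge2$ and $\delta\ge1/3$, and for every $\delta$ once $\xi$ is large. For all $\xi>1$ our bound is strictly smaller than the one implied by the sharp theorem of Cai and Zhang. For $\rho$ sources, $k\ge\rho$ and $\delta\le1/3$, we show that the optimal order is $(1+\delta^2\xi^2+\delta\xi\min\{\xi,\sqrt\rho\})k$ up to absolute constants.

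## I. Introduction

A hyperspectral image has hundreds of channels but usually shows only a few materials. It can be modeled as a mixture of a few source images, each sparse in a wavelet basis and each carrying a known spectrum. Different materials often have similar spectra, so the mixture tends to be badly conditioned.

Golbabaee, Arberet and Vandergheynst [1] showed that $\ell_1$ minimization still separates the sources, provided the sampling matrix nearly preserves the norm of all signals made of $\gamma k$ atoms, with $\gamma=1+2\xi^2$. They deduced this from a theorem on general dictionaries. We keep their decoder, their isometry property and the form of their error bound, and ask for the smallest admissible $\gamma$. The answers are the following.

- For general dictionaries, $\gamma\ge1+g(\delta)\bar\xi^2$ suffices, where $\bar\xi$ is a condition number on a cone and the explicit coefficient $g(\delta)$ is optimal. This contains the general theorem of [1].
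- For mixtures of condition number $\xi$, the threshold is given by an explicit function $\Gamma(\xi,\delta)$. For instance, at $\xi=2$ and $\delta=1/3$ the order $9k$ of [1] is replaced by the exact threshold $2k$.
- For a bounded number of sources the threshold is lower still. It is quadratic in $\delta$, which improves the earlier bounds by an unbounded factor.

Section II fixes the notations. Section III reviews the known bounds and states ours. The proofs are in the Appendix.

## II. Background and Notations

### A. Sampling a Linear Mixture

The data matrix is $X=\mathbf S H^T$. The mixing matrix $H\in\mathbb R^{n_2\times\rho}$ has full column rank, and the sources are $\mathbf S=\Psi\Theta$ for an orthonormal basis $\Psi$ of $\mathbb R^{n_1}$. Thus $X_{vec}=D\theta$ with $D=H\otimes\Psi$ and $\theta=\Theta_{vec}$. The atoms of $D$ form $n_1$ mutually orthogonal *groups*, each with Gram matrix $H^TH$. In particular $D$ and $H$ have the same condition number $\xi(\cdot)=\sigma_{\max}/\sigma_{\min}$.

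For this or any other dictionary $D$, we observe $y=AD\theta+z$ with $\|z\|\le\varepsilon$, where $\|\cdot\|$ is the Euclidean norm. We then compute
$$\hat\theta\in\arg\min_{\theta'}\|\theta'\|_1\quad\text{s.t.}\quad\|y-AD\theta'\|\le\varepsilon.\tag{1}$$
Let $\theta_k$ be a best $k$-sparse approximation of $\theta$. We say that *recovery holds* if, for all $\theta$, $z$ and $\hat\theta$,
$$\|\hat\theta-\theta\|\le c_0k^{-1/2}\|\theta-\theta_k\|_1+c_1\varepsilon.\tag{2}$$
In our theorems $c_0,c_1$ depend only on $\gamma$, $\delta$ and the conditioning and scale parameters of $D$. We say that *recovery fails* if some $k$-sparse $\theta$ does not solve (1) when $\varepsilon=0$.

### B. Isometry Constants

Throughout, $s=\gamma k>k$ is an integer, $0<\delta<1$, and
$$K=\frac{1+\delta}{1-\delta}.$$
Following [2], $A$ satisfies D-RIP$(s,\delta)$ if
$$(1-\delta)\|Dv\|^2\le\|ADv\|^2\le(1+\delta)\|Dv\|^2$$
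for every $s$-sparse $v$. The largest and smallest values of $\|Dv\|$ over $s$-sparse unit vectors are denoted $\mathcal U_s$ and $\mathcal L_s$. The restricted condition number is $\xi_s=\mathcal U_s/\mathcal L_s$.

## III. Main Theoretical Analysis

We first collect what is known. We then treat general dictionaries, arbitrary mixtures, and mixtures of few sources.

### A. Known Bounds for Compressed Sensing with Dictionaries

Theorem 1 of [1] gives (2) when $\delta<1/3$ and $\gamma\ge1+2\xi_s^2$. Theorem 2 of [1] specializes it to mixtures, with $\xi(H)$ in place of $\xi_s$. The best bounds we know of come from two later results.

Cai and Zhang [3] proved that a classical isometry constant $\delta_{\gamma k}<\sqrt{1-1/\gamma}$ implies recovery, and that this is sharp, for $\gamma\ge4/3$. After rescaling $AD$, as in Foucart and Lai [4], their condition is met when
$$\gamma>1+\frac{(K\xi^2-1)^2}{4K\xi^2},\tag{3}$$
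where $\xi$ is $\xi_s$ or $\xi(D)$.

Oliveira's transfer principle [5], a relative of the reduction principle of Rudelson and Zhou [6], gives $\|Dh\|^2\le(K-1)\,\mathcal U_1^2\|h\|_1^2/(s-1)$ on the kernel of $AD$. With $\xi=\xi(D)$, this yields exact recovery when
$$\gamma>\frac1k+\frac{8\delta}{1-\delta}\,\xi^2.\tag{4}$$

Two other lines of work address different questions. For subgaussian $A$, program (1) can be analyzed without the D-RIP [7], [8]. One can also change the decoder: orthonormalizing each group and minimizing a mixed norm removes $\xi$, at order $2\rho k$ [9].

Our proofs borrow three tools. Writing a tail as an average of sparse vectors is Maurey's idea, used in [3], [5], [6]. The pairwise rounding in Lemma 1 is the pivotal method of Deville and Tillé [10]. Counterexamples given by a projection with one-dimensional kernel appear in Davies and Gribonval [11] and in [3]. The new ingredients are the family of inequalities in Lemma 2, which keeps the distortions due to $A$ and to $D$ separate, and the dictionaries that match it.

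### B. An Optimal Performance Bound for General Dictionaries

We measure conditioning through a restricted eigenvalue in the style of [12].

**Definition 1.** For $\Lambda>1$, let $\mathcal C_\Lambda$ be the set of $h$ such that $\|h_{T^c}\|_1\le\Lambda\sqrt k\,\|h_T\|$ for some $T$ of size $k$. The *cone condition number* of $D$ is
$$\bar\xi=\mathcal U_s\Big/\min\{\|Dh\|:h\in\mathcal C_\Lambda,\ \|h\|=1\}.$$

This number can be finite for redundant dictionaries, and it is at most $\xi(D)$ when $D$ has full column rank.

Let $p>1$ be the solution of
$$K=\frac{p+1}{p-1}\left(\frac{p^2+p-1}{p^2+2p}\right)^2,\qquad\text{and set}\qquad g(\delta)=\frac{p^2}{(p^2-1)(p+2)^2}.\tag{5}$$
The right side of the equation equals $1+(p+2)^{-2}\big(\frac{p+1}{p-1}-p^{-2}\big)$. It decreases from $\infty$ to $1$, so $p$ is unique. This form also shows that $g(\delta)<K-1$, and that $g(\delta)\sim2\delta$ as $\delta\to0$. At $\delta=1/3$ we have $p\approx1.2012$ and $g\approx0.3179$.

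**Theorem 1.** *If $A$ satisfies D-RIP$(\gamma k,\delta)$ and $\gamma\ge1+g(\delta)\bar\xi^2$ for some $\Lambda>1$, then recovery holds. For no $\delta$ can $g(\delta)$ be replaced by a smaller number.*

**Remark 1.** If $\gamma\ge1+2\xi_s^2$, then $\bar\xi\le2\xi_s$ for $\Lambda^2=3/2$ (Appendix B). Since $4g(1/3)<2$, Theorem 1 contains Theorem 1 of [1]. For redundant dictionaries it complements (3), which involves a different condition number.

### C. The Exact Guarantee for Source Recovery

**Definition 2.** For $q,c\ge0$ put
$$p=\sqrt{1+q^2},\qquad\omega=\frac{1+c}{\sqrt K},\qquad\alpha=p\omega-qc,\qquad\beta=pc-q\omega.$$
Given $\xi\ge1$, the pair $(q,c)$ is *admissible* if $\beta^2-\alpha^2/\xi^2\le1$. Its *value* is
$$G=\frac{\xi^2p^2-q^2}{\omega^2}.$$
We define $\Gamma(\xi,\delta)$ as the infimum of the values of admissible pairs.

**Theorem 2.** *Let $\xi\ge1$ and $\Gamma=\Gamma(\xi,\delta)$.*

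*(a) Let $D$ have full column rank and $\xi(D)\le\xi$, for example $D=H\otimes\Psi$ with $\xi(H)\le\xi$. If $A$ satisfies D-RIP$(\gamma k,\delta)$ with*
$$\gamma>1+\Gamma,$$
*then recovery holds.*

*(b) If $\gamma<\Gamma$, then for all large $k$ and all $n_1$, recovery fails for some $H$ with $\xi(H)=\xi$ and some $A$ satisfying D-RIP$(\gamma k,\delta)$.*

*(c) Statement (b) extends to every $\gamma<1+\Gamma$ in each of these cases:*

- *$\xi\ge2$ and $\delta\ge1/3$;*
- *$\xi\le2$ and $\Gamma\ge1$;*
- *$\delta$ is arbitrary and $\xi$ exceeds a number depending only on $\delta$.*

**Proposition 1.** *We have*
$$\Gamma(1,\delta)=\frac{\delta^2}{1-\delta^2},\qquad\Gamma(2,\delta)=\frac{2\delta}{1-\delta}.$$
*The ratio $\Gamma(\xi,\delta)/\xi^2$ is nondecreasing in $\xi$ and tends to $g(\delta)$. For every $\xi>1$, the number $1+\Gamma(\xi,\delta)$ is strictly smaller than the right side of (3).*

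At $\xi=1$, Theorem 2(a) is the bound of Cai and Zhang. Some restriction in (c) is necessary, since that bound is not sharp for $\gamma<4/3$ [13].

### D. Guarantees for a Limited Number of Sources

The extremal mixtures of Theorem 2 have many sources. When there are few, the orthogonality of the groups can be exploited. Let $\phi$ be the largest number such that
$$\phi\,(\|v_I\|_1-\|v_{I^c}\|_1)\le\sqrt{|I|}\,\|Hv\|\quad\text{for all }v\in\mathbb R^\rho,\ I\subseteq\{1,\dots,\rho\}.$$
This is a compatibility factor of the kind used in [14]. It satisfies $\phi\ge\sigma_{\min}(H)$. Hence $\chi=\mathcal U_1/\phi$ is at most $\xi(H)$, with equality for diagonal $H$.

**Theorem 3.** *Fix $H$ and let $D=H\otimes\Psi$.*

*(a) Recovery holds under D-RIP$(\gamma k,\delta)$ if*
$$\gamma>\rho+B,\qquad B=\min\left\{\frac{\delta^2}{1-\delta^2}\frac{\sigma_{\max}^2(H)}{\phi^2},\ (\sqrt K-1)^2\chi^2\right\}.$$
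*In particular $\gamma>\rho+\frac{\delta^2}{1-\delta^2}\xi^2(H)$ suffices.*

*(b) If $\gamma<\frac{\delta^2}{1-\delta^2}\chi^2$, there are arbitrarily large $k$ such that, for all large $n_1$, recovery fails for some $A$ satisfying D-RIP$(\gamma k,\delta)$.*

These bounds apply to each individual mixing matrix. Apart from the additive $\rho$, they differ by a factor of at most $4K/(\sqrt K+1)^2$. This factor is below $1.38$ at $\delta=1/3$ and tends to $1$ as $\delta\to0$. For diagonal $H$, program (1) amounts to weighted $\ell_1$ minimization, for which related conditions are known [15].

The last theorem covers the whole range between few and many sources.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\delta\le1/3$, $\rho\ge2$, $\xi\ge1$ and*
$$\gamma_*=1+\delta^2\xi^2+\delta\xi\min\{\xi,\sqrt\rho\}.$$

*(a) If $k\ge\rho$ and $\gamma\ge C\gamma_*$, then D-RIP$(\gamma k,\delta)$ implies recovery for every $H$ with $\rho$ columns and $\xi(H)\le\xi$.*

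*(b) If $1<\gamma\le\gamma_*/C$, then the conclusion of Theorem 3(b) holds for some such $H$.*

### E. Conclusions on the Theoretical Bounds

Table I compares the sufficient conditions for mixtures.

| Bound | Bound on $\gamma$ at $\xi=2$, $\delta=1/3$ | Coefficient of $\xi^2$, $\delta=1/3$ | Coefficient of $\xi^2$, $\delta\to0$ |
|---|---|---|---|
| [1] | $9$ | $2$ | $2$ |
| (3), from [3] | $2.53$ | $1/2$ | $1/4$ |
| (4), from [5] | $16+1/k$ | $4$ | $8\delta$ |
| Theorem 2, any $\rho$ | $2$ | $0.318$ | $2\delta$ |
| Theorem 3, fixed $\rho\ge2$ | $\rho+1/2$ | $1/8$ | $\delta^2$ |

*Table I. Coefficients refer to the limit $\xi\to\infty$. Those in the last two rows are optimal.*

At a fixed $\delta$, quadratic growth in $\xi$ cannot be avoided. The number of subgaussian measurements obtained through the D-RIP therefore improves only by a constant factor in the worst case. At a fixed order the gain is unbounded: with $\gamma=\rho+1$, any $\delta<(1+\xi^2)^{-1/2}$ suffices. For large $\xi$, condition (4) then needs $\delta$ of order $\xi^{-2}$, and (3) does not apply at all.

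## IV. Conclusion

We have identified how much isometry $\ell_1$ source separation requires, in terms of the conditioning of the mixture and the number of sources. Two gaps remain. Outside the cases of Theorem 2(c), the threshold for $\gamma$ is located only in $[\Gamma,1+\Gamma]$. For an intermediate number of sources, Theorem 4 gives its order but not its constant.

## V. Appendix

### A. Three Lemmas

A *splitting of order $s$* of a vector $h$ consists of a set $J$, the vectors $a=h_J$ and $b=h_{J^c}$, and a finitely valued random vector $u$ vanishing on $J$, such that:

- $\mathbb Eu=b$ and $|J|+\|u\|_0\le s$;
- the covariance of $u$ is a sum of matrices $vv^T$ with 2-sparse $v$.

We write $V=\mathbb E\|D(u-b)\|^2$.

**Lemma 1.** *Let $J_0$ be a set of indices and $r\ge1$ an integer. Every $h$ has splittings of order $|J_0|+r$ of both of the following kinds:*

*(i) $J\supseteq J_0$ and $\mathbb E\|u\|^2\le\|h_{J_0^c}\|_1^2/r$;*

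*(ii) $J=J_0$ and $V\le\mathcal U_1^2\|h_{J_0^c}\|_1^2/r$.*

*Proof.* Put $\lambda=\|h_{J_0^c}\|_1/r$. We may assume $\lambda>0$.

(i) Let $J=J_0\cup\{i:|h_i|>\lambda\}$. Then $\|b\|_\infty\le\lambda$ and $\|b\|_1\le(r-|J\setminus J_0|)\lambda$. After changing signs, assume $b\ge0$, and start from $b$. While two coordinates $i,j$ lie in $(0,\lambda)$, move along $\pm(e_i-e_j)$ until one of them reaches $0$ or $\lambda$. Choose the sign at random so that the step has mean zero.

The final vector $u$ has $\|u\|_1=\|b\|_1$ and at most one coordinate in $(0,\lambda)$. Hence $\|u\|_0\le r-|J\setminus J_0|$ and $\|u\|^2\le r\lambda^2$. The steps are 2-sparse martingale increments, so the covariance has the required form.

(ii) Let $Y$ equal $\operatorname{sign}(b_i)e_i$ with probability $|b_i|/\|b\|_1$. Let $u$ be $\lambda$ times the sum of $r$ independent copies of $Y$. Then $V\le r\lambda^2\mathcal U_1^2$. The covariance of $Y$ is $\frac12\mathbb E(Y-Y')(Y-Y')^T$ for an independent copy $Y'$, and $Y-Y'$ is 2-sparse. ∎

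**Lemma 2.** *Assume D-RIP$(s,\delta)$ and take a splitting of order $s$ of $h$. Let $0\le c\le1/\delta$ and $\omega=(1+c)/\sqrt K$. Every vector $f$ with $f_{J^c}=cb$ satisfies*
$$\omega^2\|Dh\|^2-\|Df\|^2\le V+4(1+c)^2\|Dh\|\,\|ADh\|.$$

*Proof.* We may assume $\|Df\|^2+V\le\omega^2\|Dh\|^2$. Put $V_A=\mathbb E\|AD(u-b)\|^2$. The form of the covariance gives $V_A\le(1+\delta)V$. Define
$$v=(1+c)h-f,\qquad v'=\frac{1+c}{K}h-f.$$
Outside $J$ these vectors equal $b$ and $\lambda b$, where $\lambda=(1+c)/K-c\in[-1,1]$. Thus $v+(u-b)$ and $v'+\lambda(u-b)$ are $s$-sparse.

Apply the D-RIP to both and take expectations. To the upper bound for the second, add $1-\lambda^2$ times the inequality $V_A\le(1+\delta)V$. We obtain
$$(1-\delta)(\|Dv\|^2+V)\le\|ADv\|^2+V_A\le(1+\delta)(\|Dv\|^2+V),$$
$$\|ADv'\|^2+V_A\le(1+\delta)(\|Dv'\|^2+V).$$
The cross terms in $(1-\delta)\|Dv\|^2-(1+\delta)\|Dv'\|^2$ cancel, and this difference equals $2\delta(\omega^2\|Dh\|^2-\|Df\|^2)$. Therefore
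$$2\delta\big(\omega^2\|Dh\|^2-\|Df\|^2-V\big)\le\|ADv\|^2-\|ADv'\|^2\le\frac{2\delta(1+c)}{1+\delta}\|ADh\|\big(\|ADv\|+\|ADv'\|\big).$$
By the two upper bounds and the initial assumption, each of $\|ADv\|$ and $\|ADv'\|$ is at most $\sqrt{1+\delta}\,(1+c+\omega)\|Dh\|$. Since $\omega\le1+c$, the claim follows. ∎

**Lemma 3.** *Suppose that $Dh\ne0$, that $\|h_T\|_1>\|h_{T^c}\|_1$ for some $|T|\le k$, and that $\|D(h-v)\|^2\ge\|Dh\|^2/K$ for all $s$-sparse $v$. Then recovery fails for some $A$ satisfying D-RIP$(s,\delta)$.*

*Proof.* For $s$-sparse $v$ with $Dv\neq0$, the angle between $Dv$ and $Dh$ has squared sine at least $1/K$. So $\sqrt{1+\delta}$ times the orthogonal projection onto $(Dh)^\perp$ satisfies the D-RIP. It gives $h_T$ and $-h_{T^c}$ the same measurements, and the latter has smaller $\ell_1$ norm. ∎

In all recovery proofs, $h=\hat\theta-\theta$, the set $T$ indexes the $k$ largest entries of $h$ in magnitude, and $\tau=k^{-1/2}\|\theta-\theta_k\|_1$. We use
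$$\|ADh\|\le2\varepsilon,\qquad\|h_{T^c}\|_1\le\|h_T\|_1+2\sqrt k\,\tau,\qquad\|h\|\le2\|h_T\|+\tau.\tag{6}$$
The second inequality follows from $\|\hat\theta\|_1\le\|\theta\|_1$ with the support of $\theta_k$ in place of $T$, and passing to $T$ preserves it. The third follows from $\|h_{T^c}\|^2\le k^{-1/2}\|h_T\|\,\|h_{T^c}\|_1$. It therefore suffices to prove $\|h_T\|=O(\tau+\varepsilon)$.

### B. Proof of Recovery in Theorems 1 and 2

*Two identities.* Take an admissible pair of value $G$. Then $\omega=p\alpha+q\beta$ and $c=q\alpha+p\beta$. Also $c^2-\omega^2=\beta^2-\alpha^2\le1$, which gives $K(c-1)\le c+1$, that is, $c\le1/\delta$.

For orthogonal $a,b$ and $h=a+b$, set $R=p^2-q^2/\xi^2$ and
$$w=\frac{\omega p}{R}a+\alpha b,\qquad w'=-\frac{\omega q}{\xi^2R}a+\beta b,\qquad f=qw+pw'.\tag{7}$$
Then $pw+qw'=\omega h$, and the coefficient of $b$ in $f$ is $c$. Since $p^2-q^2=1$ and $G=\xi^2R/\omega^2$,
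$$\omega^2\|Dh\|^2-\|Df\|^2=\|Dw\|^2-\|Dw'\|^2,\tag{8}$$
$$\frac{\|w\|^2}{\xi^2}-\|w'\|^2=\frac{\|a\|^2}{G}-\Big(\beta^2-\frac{\alpha^2}{\xi^2}\Big)\|b\|^2\ge\frac{\|a\|^2}{G}-\|b\|^2.\tag{9}$$

*Choice of the pair.* For Theorem 2(a), scale $D$ so that $\sigma_{\max}=1$ and take an admissible pair with $G<\gamma-1$.

For Theorem 1, scale $D$ so that $\mathcal U_s=1$ and put $\xi=\bar\xi$. Take $p$ from (5), $q=\sqrt{p^2-1}$ and $1+c=(1+p)(p^2+p-1)/p$. Substitution gives
$$\omega=q(p+2),\qquad\alpha=q(p+1)/p,\qquad\beta=1.$$
This pair is admissible, and $G<\xi^2p^2/\omega^2=g(\delta)\xi^2\le\gamma-1$. Moreover $0\le\alpha\le\omega/p\le\omega p/R$.

In both cases choose $\Lambda'>1$ with $\Lambda'^2G<\gamma-1$. For Theorem 1, also require $\Lambda'\le\Lambda$.

*The estimate.* If $\|h_{T^c}\|_1>\Lambda'\sqrt k\,\|h_T\|$, then (6) gives $\|h_T\|\le2\tau/(\Lambda'-1)$, and we are done. Otherwise apply Lemma 1(i) with $J_0=T$ and $r=s-k$, so that
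$$\mathbb E\|u\|^2\le\frac{\Lambda'^2}{\gamma-1}\|a\|^2.$$
We claim that
$$\|Dw\|\ge\|w\|/\xi,\qquad\|Dw'\|^2+V\le\|w'\|^2+\mathbb E\|u-b\|^2.\tag{10}$$
For Theorem 2(a), this follows from the bounds on the singular values. For Theorem 1, $w$ is obtained from a multiple of $h$ by shrinking entries outside $T$, so $w\in\mathcal C_\Lambda$. Also $w'+u-b$ is $s$-sparse because $\beta=1$. These two facts give (10).

Combining Lemma 2 with (8), (9) and (10) yields
$$\frac{\|a\|^2}{G}\le\mathbb E\|u\|^2+8(1+c)^2\varepsilon\|Dh\|.$$
Finally, $\|Dh\|^2\le\mathbb E\|D(a+u)\|^2\le(1+1/G)\|a\|^2$. Since $1/G>\Lambda'^2/(\gamma-1)$, we conclude that $\|h_T\|\le\|a\|=O(\varepsilon)$. ∎

*Proof of Remark 1.* Scale so that $\mathcal U_s=1$. For $h\in\mathcal C_\Lambda$, take $T$ from Definition 1 and use the same splitting. Since $V\le\mathbb E\|Du\|^2\le\mathbb E\|u\|^2$,
$$\|Dh\|^2=\mathbb E\|D(a+u)\|^2-V\ge\Big(\frac1{\xi_s^2}-\frac{\Lambda^2}{\gamma-1}\Big)\|h\|^2\ge\frac{\|h\|^2}{4\xi_s^2}.\qquad∎$$

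### C. The Extremal Dictionary and Proof of Proposition 1

*A distinguished pair.* We first find a pair with $q,\alpha,\beta>0$ such that
$$\beta^2-\frac{\alpha^2}{\xi^2}=1,\qquad R\alpha\beta=pq(1+\eta),\qquad\text{where }\ \eta=p\beta+\frac{q\alpha}{\xi^2}\ge1.\tag{11}$$
Set $\alpha=\xi\sinh\psi$, $\beta=\cosh\psi$, $\omega=p\alpha+q\beta$ and $c=q\alpha+p\beta$. The requirement $\sqrt K\omega=1+c$ becomes
$$(\sqrt Kp-q)\,\xi\sinh\psi+(\sqrt Kq-p)\cosh\psi=1.$$
Since $\sqrt Kp-q>|\sqrt Kq-p|$, the left side increases strictly from $-\infty$ to $\infty$. It therefore has a unique root $\psi(q)$, continuous in $q$.

The function $\sqrt Kq-p$ increases from $-1$ and reaches $1$ at some $q_0$. Thus $\psi>0$ on $[0,q_0)$ and $\psi(q_0)=0$. The difference $R\alpha\beta-pq(1+\eta)$ is positive at $0$ and negative at $q_0$, so it vanishes in between. This gives (11).

*The dictionary.* Take any pair with $q,\alpha,\beta>0$ satisfying (11). Let $G$ be its value, and put
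$$\mu=\frac1{G(1+\eta)}.$$
Choose orthogonal $a,b$ with $\|a\|^2=1$ and $\|b\|^2=\mu$, and define $w,w',f$ by (7). By (11),
$$\langle w,w'\rangle=-\frac{pq}{GR}+\alpha\beta\mu=0.$$
Let $D$ be the symmetric matrix that divides $w$ by $\xi$ and fixes $w^\perp$. Then $\xi(D)=\xi$ and
$$D^2f=qw/\xi^2+pw'=\eta b.$$
Hence $\|Df\|^2=c\eta\mu$. By (8), (9) and (11), we also have $\omega^2\|Dh\|^2-\|Df\|^2=1/G-\mu=\eta\mu$. It follows that
$$\frac{\|Dh\|^2}{K}=\frac{\eta\mu}{1+c},\qquad\|D^{-1}b\|^2=\frac{c\mu}{\eta}.\tag{12}$$

*The pair is optimal.* Take any admissible pair, and mark its quantities with tildes, keeping $a,b,D$. Since $\langle\tilde f,b\rangle=\tilde c\mu$, two uses of the Cauchy–Schwarz inequality and (12) give
$$\|D\tilde f\|^2+\eta\mu\ge\eta\mu\Big(\frac{\tilde c^2}{c}+1\Big)\ge\eta\mu\frac{(1+\tilde c)^2}{1+c}=\tilde\omega^2\|Dh\|^2.$$
By (8) and (9), $1/\tilde G-\mu\le\eta\mu$, that is, $\tilde G\ge G$. Thus $G=\Gamma$. The inequality is strict if $\|D\tilde w\|>\|\tilde w\|/\xi$.

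*Comparison with (3).* The pair $\tilde q=0$, $\tilde c=(K\xi^2+1)/(K\xi^2-1)$ is admissible and has value $(K\xi^2-1)^2/(4K\xi^2)$. Its vector $\tilde w$ is parallel to $h$. But $h$ is not parallel to $w$, because $\omega h=pw+qw'$ with $qw'\ne0$. So the inequality is strict for $\xi>1$.

*Special values.* For $\xi=1$, the value is $1/\omega^2$ and admissibility means $c\le1/\delta$. This gives $\Gamma=\delta^2/(1-\delta^2)$.

For $\xi=2$, the choice $\alpha=2q$, $\beta=p$ satisfies (11). It gives $\omega=3pq$ and $1+c=2+3q^2$. Choose $q>0$ so that $(1+c)^2/\omega^2=K$. Then $\Gamma=(4+3q^2)/\omega^2=K-1$.

*Dependence on $\xi$.* As $\xi$ grows, the admissible set shrinks and $G/\xi^2$ does not decrease. So $\Gamma/\xi^2$ is nondecreasing.

The pairs satisfying (11) stay bounded as $\xi\to\infty$, since $p\le c\le1/\delta$ and $\alpha\le\omega$. At any limit point, (11) gives $\beta=1$, $\eta=p$ and $\alpha=q(1+p)/p$. Hence $\omega=q(p+2)$ and $1+c=(1+p)(p^2+p-1)/p$. Thus $p$ is the solution of (5), and $\Gamma/\xi^2\to p^2/\omega^2=g(\delta)$. ∎

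### D. Proof of Sharpness in Theorems 1 and 2

Keep the extremal pair, and let $M$ be the largest integer strictly below $k/\mu$. In $\mathbb R^{k+M}$, let $a$ have $k$ entries equal to $k^{-1/2}$. Let $b$ have the other $M$ entries equal to $\sqrt{\mu/M}$. Then $\|a\|^2=1$, $\|b\|^2=\mu$ and $\|b\|_1<\|a\|_1$.

Let $D$ be the extremal dictionary and set $H=D$. It suffices to treat $n_1=1$, since for larger $n_1$ we can place $h=a+b$ in a single group. We verify the distance condition of Lemma 3.

Write $\bar w=\sqrt{\xi^2-1}\,w/\|w\|=w_1a+w_2b$. Then
$$D^{-2}=\mathrm{Id}+\bar w\bar w^T,\qquad\|Dv\|^2=\min_t\big(\|v-t\bar w\|^2+t^2\big).$$
Suppose a set of indices misses a fraction $x_1$ of the support of $a$ and a fraction $x_2$ of that of $b$. The minimum of $\|D(h-v)\|^2$ over $v$ supported on this set is
$$F(x_1,x_2)=\min_t\big[x_1(1-tw_1)^2+x_2\mu(1-tw_2)^2+t^2\big].$$
The function $F$ is concave, and nondecreasing in each variable. By (12), $\mu w_2^2=c/\eta-1$. Put $x_*=1-\Gamma\mu=\eta/(1+\eta)$. Then
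$$F_*:=F(0,x_*)=\frac{x_*\mu}{1+x_*\mu w_2^2}=\frac{\eta\mu}{1+c}=\frac{\|Dh\|^2}{K}.$$
We must show that $F(x_1,x_2)\ge F_*$ whenever $(1-x_1)k+(1-x_2)M\le\gamma k$. Note that $k/M\to\mu$ as $k\to\infty$.

*Part (b).* If $\gamma<\Gamma$ and $k$ is large, then $x_2\ge1-\gamma k/M\ge x_*$. Monotonicity gives the claim.

*Part (c).* If $\gamma<1+\Gamma$ and $k$ is large, then $x_2\ge x_*-\mu x_1$. In all three cases Proposition 1 or the hypothesis gives $\Gamma\ge1$, and hence $\mu\le x_*$. By monotonicity and concavity, it is enough to prove
$$F(1,x_*-\mu)\ge F_*.\tag{13}$$
We have
$$F(1,0)=\frac1{1+w_1^2}\ge\frac1{\xi^2},\qquad F_*\le x_*\mu=\frac{\eta}{\Gamma(1+\eta)^2}\le\frac1{4\Gamma}.$$
So (13) holds if $\Gamma\ge\xi^2/4$. This is immediate in the second case. In the first case, Proposition 1 gives $\Gamma\ge\xi^2\Gamma(2,\delta)/4\ge\xi^2/4$.

For the third case, concavity and $F(1,1)=KF_*$ give
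$$F(1,x)\ge(1-x)\xi^{-2}+xKF_*.$$
Let $\xi\to\infty$, and let $p$ be as in (5). The limits found in Appendix C give $x_*-\mu\to p/(1+p)$ and $\xi^2F_*\to(p^2+p-1)/(Kp^2)$. Therefore
$$\liminf\frac{F(1,x_*-\mu)}{F_*}\ge\frac{Kp\,(p^2+2p-1)}{(p+1)(p^2+p-1)}=1+\frac{p+1}{p(p-1)(p+2)^2}>1.$$
This proves (13) for large $\xi$.

*Optimality of $g$.* If $0\le g'<g(\delta)$, then $1+g'\xi^2<\Gamma$ for large $\xi$. Apply (b) with a rational $\gamma$ between these two numbers, and recall that $\bar\xi\le\xi$. ∎

### E. Proof of Theorem 3

*Part (a).* Let $J_0$ be the union of the groups that meet $T$, so $|J_0|\le\rho k$. Put $Z=\|Dh_{J_0}\|$ and $r=(\gamma-\rho)k$. By orthogonality,
$$\|Dh\|^2=Z^2+\|Dh_{J_0^c}\|^2.$$
We apply Lemma 2 in two ways.

First, take splitting (i) and $c=1/\delta$, so that $\omega^2=c^2-1$. Put $a'=h_{J\setminus J_0}$ and $f=(\omega^2/c)a'+cb$. Since $h_{J_0^c}=a'+b$, expansion gives
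$$\|Df\|^2=\omega^2\|Dh_{J_0^c}\|^2+\|Db\|^2-\frac{\omega^2}{c^2}\|Da'\|^2.$$
Hence $\omega^2Z^2\le\mathbb E\|Du\|^2+O(\varepsilon\|Dh\|)$, where $\mathbb E\|Du\|^2\le\sigma_{\max}^2\|h_{J_0^c}\|_1^2/r$.

Second, take splitting (ii), $c=1/(\sqrt K-1)\le1/\delta$ and $f=cb$. Now $\omega=c$, so $\omega^2Z^2\le V+O(\varepsilon\|Dh\|)$.

Together these give
$$Z^2\le\frac{B\phi^2}{\gamma-\rho}\cdot\frac{\|h_{J_0^c}\|_1^2}{k}+O(\varepsilon\|Dh\|).$$
Use (6), apply the definition of $\phi$ in each group, and sum by the Cauchy–Schwarz inequality. This yields
$$\|h_{J_0^c}\|_1\le\|h_T\|_1-\|h_{J_0\setminus T}\|_1+2\sqrt k\,\tau\le\sqrt k\,(Z/\phi+2\tau).$$
Also $\|h_T\|\le Z/\sigma_{\min}$, so $\|Dh\|=O(Z+\tau)$ by (6). Thus
$$Z^2\le\frac{B}{\gamma-\rho}(Z+2\phi\tau)^2+O\big(\varepsilon(Z+\tau)\big).$$
Since $B<\gamma-\rho$, we get $Z=O(\tau+\varepsilon)$, as required.

*Part (b).* Choose $v\ne0$ and a nonempty $I$ with equality in the definition of $\phi$. Let $k$ be a multiple of $|I|$. Let $a$ consist of copies of $v$ in $k/|I|$ groups, scaled so that $\|Da\|=1$. If $T$ is the union of the copies of $I$, then
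$$\|a_T\|_1-\|a_{T^c}\|_1=\sqrt k/\phi.$$

Put $\mu=(1-\delta)/\delta$, and let $M$ be the largest integer strictly below $\chi^2k/\mu$. Let $b$ have equal entries on one longest atom in each of $M$ further groups, with $\|Db\|^2=\mu$. Then $\|b\|_1=\sqrt{\mu M}/\mathcal U_1<\sqrt k/\phi$. So $h=a+b$ satisfies $\|h_T\|_1>\|h_{T^c}\|_1$.

A $\gamma k$-sparse vector $v'$ misses at least $M-\gamma k$ of these further groups. For large $k$, the hypothesis gives $\gamma k/M\le\delta/(1+\delta)$. Hence
$$\frac{\|D(h-v')\|^2}{\|Dh\|^2}\ge\frac{\mu}{1+\mu}\Big(1-\frac{\gamma k}{M}\Big)\ge\frac1K,$$
and Lemma 3 applies. ∎

### F. Proof of Theorem 4

Here $\lesssim$ hides absolute constants that do not depend on $C$.

*Part (a).* If $\xi\le\sqrt\rho$, use Theorem 2(a) and $\Gamma\le g(\delta)\xi^2\le3\delta\xi^2$. Assume now $\xi>\sqrt\rho$, so that $\gamma\ge C\delta\rho$. Scale $D$ so that $\sigma_{\max}=1$, and put
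$$W=\|h\|_1/\sqrt s+\varepsilon.$$
Lemma 2 with splitting (ii), $J=\emptyset$, $c=0$ and $f=0$ gives $\|Dh\|\lesssim W$.

Let $J_0$ be the union of the groups meeting $T$, and put $x=Dh_{J_0}$. Take $u$ from Lemma 1(ii) with this $J_0$ and $r=\lfloor s/2\rfloor$. Then $Du$ is orthogonal to all atoms in $J_0$, and
$$\mathbb E\|Du\|^2\le\|Dh\|^2+\|h\|_1^2/r\lesssim W^2.$$

Since $s\ge2\rho$, the groups in $J_0$ can be divided into $N\le1+4\rho/\gamma$ packs of at most $s/2$ atoms each. This writes $x$ as a sum of $N$ orthogonal pieces. By polarization, the D-RIP gives
$$|\langle ADv,ADv'\rangle-\langle Dv,Dv'\rangle|\le\delta\|Dv\|\,\|Dv'\|$$
whenever $v$ and $v'$ together use at most $s$ atoms. Summing over the pieces, we obtain
$$\big|\|Ax\|^2-\|x\|^2\big|\le N\delta\|x\|^2,\qquad|\langle Ax,ADu\rangle|\le\delta\sqrt N\,\|x\|\,\|Du\|.$$
For large $C$ we have $N\delta\le1/2$. The identity $\|Ax\|^2=\langle Ax,ADh\rangle-\mathbb E\langle Ax,ADu\rangle$ then gives
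$$\|h_T\|\le\xi\|x\|\lesssim\xi\varepsilon+\delta\xi\sqrt N\,W.$$
By (6), $W\le2(\|h_T\|+\tau)/\sqrt\gamma+\varepsilon$. Moreover
$$\delta\xi\sqrt{N/\gamma}\le\frac{\delta\xi}{\sqrt\gamma}+\frac{2\delta\xi\sqrt\rho}{\gamma}\le\frac1{\sqrt C}+\frac2C.$$
For large $C$, the term in $\|h_T\|$ on the right can thus be absorbed into the left side.

*Part (b).* For $C\ge3$, one of the last two terms of $\gamma_*$ is at least $C\gamma/3$. If it is $\delta^2\xi^2$, apply Theorem 3(b) to a diagonal $H$ of condition number $\xi$. Otherwise, taking $C$ large forces $\zeta:=\xi/11\ge1$. Put $n=\min\{\rho-1,\lfloor\zeta^2\rfloor\}$.

Define $x=Hv$ on the coordinates $0,\dots,n$ by
$$x_0=\frac1\zeta\sum_{i=1}^nv_i,\qquad x_i=v_i-\frac{v_0}{2n}\quad(1\le i\le n),$$
and let $H$ be the identity on any remaining coordinates. Let $v^*$ have $v_0^*=1$, $v_i^*=1/(2n)$ for $1\le i\le n$, and zeros elsewhere. Then $Hv^*=e_0/(2\zeta)$.

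We have $\sigma_{\max}(H)\le5/2$. The inverse is given by
$$v=x-x_0e_0+v_0v^*,\qquad v_0=2\Big(\zeta x_0-\sum_{i=1}^nx_i\Big),$$
so $\|v\|\le(1+\sqrt{10}\,\zeta)\|x\|$. Hence $\xi(H)\le11\zeta=\xi$.

Suppose $v$ has $j\le n/2$ nonzero entries. At least $n/2$ of the $x_i$ then equal $-v_0/(2n)$, so $|v_0|/(2n)\le\sqrt{2/n}\,\|x\|$. Consequently
$$\zeta|x_0|\le\big(\sqrt j+j\sqrt{2/n}\big)\|x\|\le2\sqrt j\,\|x\|.$$
The projection of $Hv^*$ onto the span of any $j$ columns therefore has squared norm at most $j/(n\zeta^2)$. For $j>n/2$ this bound is trivial.

Let $h$ equal $v^*$ in $k$ groups, and $ke_1/(4M)$ in $M=\lceil k\zeta\sqrt n\rceil$ further groups. Its $k$ unit entries have $\ell_1$ norm $k$, and the rest have $\ell_1$ norm $3k/4$. Each further group contributes between $k^2/(16M^2)$ and $k^2/(8M^2)\le1/(n\zeta^2)$ to $\|Dh\|^2$.

Thus the span of any $\gamma k$ atoms captures a fraction of $\|Dh\|^2$ that is at most
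$$\frac{\gamma k}{n\zeta^2}\cdot\frac{16M}{k^2}\le\frac{32\gamma}{\zeta\sqrt n}\lesssim\frac{\gamma}{\xi\min\{\xi,\sqrt\rho\}}\le\frac{3\delta}{C}.$$
For large $C$ this fraction is at most $\delta\le1-1/K$, and Lemma 3 applies. ∎
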